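# Contamination-Aware Experiments: Fixed Designs Match Adaptive Ones up to Polylogarithmic Factors in Budget and Regret

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a decision maker (DM) who must choose at most $D$ of the $N$ nodes of a network for treatment. Spillovers are linear in $k$ covariates, and the DM can learn the coefficients by treating nodes one at a time and recording outcomes with Gaussian noise. Every node exposed along the way is charged to a contamination budget. Erturk and Turkel [1] introduced this problem. Their Theorem 1 bounds the regret of the empirical value maximizer for a given set of exposed nodes. It leaves open how small regret can be made with a given budget, especially when each experiment may depend on earlier outcomes.

We answer this question for every network and every covariate matrix, up to logarithmic factors. Write $L=\log(eN/D)$. Any regret guarantee that an adaptive strategy achieves uniformly over the coefficients is achieved within a factor $O(L^{3/2})$ by the empirical value maximizer on a design fixed in advance, using $O(L\log 2k)$ times the budget. If degrees are at most $\Delta$ and the budget is at least $64\Delta k\log 4k$, no extra budget is needed, at the price of a further factor $\sqrt\Delta$ in regret. For such budgets, bounded degrees and $D$ proportional to $N$, this determines the minimax regret up to a constant. Examples show that neither the budget factor nor the regret factor can be constant in general. We do not determine their optimal exponents.

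The closest work is on pure exploration in linear bandits. Gaussian width bounds for fixed designs are due to Katz-Samuels et al. [2]. Maiti, Xu and Jamieson [3] prove that such bounds are minimax among *fixed* designs. Against adaptive strategies, they match them up to logarithms for four particular action sets (balls, hypercubes, $m$-sets and multi-task bandits), and they construct a set on which adaptivity gains a polynomial factor. Chandak et al. [4] add offline data and prove an adaptive lower bound for the ball. Our lower bound holds against all adaptive strategies for *every linear image* of the capacity polytope, with arbitrary measurement vectors, overlapping costs and observations that cannot be replicated. Work on bandits with network interference, such as [5], concerns reward earned during the experiment and has no contamination budget.

## 2 Model

The network is a known undirected graph on $\{1,\dots,N\}$ with self-edges. Node $i$ has neighborhood $\mathcal N(i)$, degree $d_i=|\mathcal N(i)|\le\Delta$ and known covariates $x_i\in\mathbb R^k$. Treating node $j$ gives exposure $1/d_i$ to each $i\in\mathcal N(j)$. We take the baseline $\beta^Tx_i$ as known and subtract it, so an exposed node reports
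$$Y_i=a_i^T\Gamma+\epsilon_i,\qquad a_i=x_i/d_i .$$
Here $\Gamma\in\mathbb R^k$ is unknown and the $\epsilon_i$ are independent $N(0,\sigma^2)$. Only exposed nodes are observed, and each supplies one reading. A set $S$ of treated nodes exposes $\mathcal N(S)=\bigcup_{j\in S}\mathcal N(j)$, costs $|\mathcal N(S)|$, and has information matrix
$$M_S=\sigma^{-2}\sum_{i\in\mathcal N(S)}a_ia_i^T .$$

After experimenting, the DM deploys a policy in $\Pi=\{\pi\in[0,1]^N:1^T\pi\le D\}$, where $D\in\{1,\dots,N\}$. Summing spillovers over all nodes gives the value
$$V(\pi)=\sum_j\pi_j\,v_j^T\Gamma,\qquad v_j=\sum_{i\in\mathcal N(j)}a_i. \tag{1}$$

A *strategy with budget $\bar C$* chooses treatments, a time to stop and a policy $\hat\pi\in\Pi$. It may use past readings and randomization, and it must keep $|\mathcal N(S)|\le\bar C$. A *fixed design* is a deterministic set $S$. The *empirical value maximizer* of [1] maximizes (1) over $\Pi$ with $\Gamma$ replaced by a least squares estimate $\hat\Gamma$.

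## 3 Regret Analysis

The regret is $R=\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)$. Our benchmark is the best guarantee available at confidence $1-\alpha$:
$$R^*_\alpha(\bar C)=\inf\{r:\text{some strategy with budget }\bar C\text{ has }\mathbb P_\Gamma(R>r)\le\alpha\text{ for all }\Gamma\in\mathbb R^k\}.$$

Let $Z=\{\sum_j\pi_jv_j:\pi\in\Pi\}$, and let $\xi$ denote a standard normal vector. For $M\succ0$ define
$$W(M)=\mathbb E\max_{z\in Z}z^TM^{-1/2}\xi,\qquad \rho(M)=\max_{z,z'\in Z}\|M^{-1/2}(z-z')\|,$$
$$K_\alpha(M)=W(M)+\rho(M)\sqrt{2\log(1/\alpha)} .$$
These quantities decrease in the semidefinite order (for $W$, by Jensen's inequality), and $K_\alpha(cM)=K_\alpha(M)/\sqrt c$. For singular $M$ we take their limits along $M+\tau I$ as $\tau\downarrow0$. This amounts to using the pseudoinverse $M^+$ if every $v_j$ is in the range of $M$, and gives $+\infty$ otherwise. Finally, put
$$K^*_\alpha(\bar C)=\min\{K_\alpha(M_S):|\mathcal N(S)|\le\bar C\}.$$

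**Theorem 1.** *There is a universal constant $\kappa$ such that, for every network, all covariates, all $D$ and $\bar C$, and every $\alpha\in(0,1/4]$,*
$$\frac{K^*_\alpha\big(\kappa L\log(2k)\,\bar C\big)}{\kappa L^{3/2}}\;\le\;R^*_\alpha(\bar C)\;\le\;K^*_\alpha(\bar C),\qquad L=\log\frac{eN}{D}. \tag{2}$$
*On every fixed design $S$, the empirical value maximizer satisfies $\mathbb P_\Gamma(R\le K_\alpha(M_S))\ge1-\alpha$ for all $\Gamma$.*

The left inequality is the new result. The rest is the argument of [2, 3]. The constant $\kappa$ is large, and we have not tried to optimize it.

The proof never uses the formulas for $a_i$ and $v_j$, so these may be arbitrary known vectors. It therefore covers $a_i=x_i$, which corresponds to the matrix $X_sX_s^T$ in [1]. It also covers unknown $\beta$: take the parameter $(\beta,\Gamma)\in\mathbb R^{2k}$, regressors $(x_i,a_i)$ and value vectors $(0,v_j)$.

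We compare with $R^*_\alpha$ because the formula in [1, Theorem 1], as printed, does not hold on all graphs. Take two stars with $N/2$ nodes each and scalar covariates $N^{-1/2}$ on one and $-N^{-1/2}$ on the other. Expose all nodes, and let $D=1$ and $\Gamma=\sigma\le1/6$. With its parameter $\tau=3$, that formula gives $\mathbb P(R>6\sigma)\le e^{-2}<0.14$. However, $\hat\Gamma<0$ with probability above $0.15$, and the regret is then asymptotic to $\sigma\sqrt N/2$.

To prove the lower bound, we find a Gaussian prior under which a given strategy learns the same small share of the variance in every direction. The share is small enough to force regret, and large enough that a few independent runs of the strategy together form a good fixed design. Matching a Gaussian prior to a fixed design is the method of [3]. Here the design depends on the prior, so a fixed point is needed. Lemma 2 is inspired by the link between low revealment and noise sensitivity [6], and by the use of Gaussian resampling to produce distinct near-maximizers [7].

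### 3.1 Proof of Theorem 1

We use two standard facts.

**(F1)** If $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(\xi)\le\lambda^2$ and $\mathbb P(f(\xi)>\mathbb Ef(\xi)+\lambda\sqrt{2\ell})\le e^{-\ell}$ for $\ell>0$ [8].

**(F2)** If $X_s$ are independent $k\times k$ matrices with $0\preceq X_s\preceq cI$ and $\sum_s\mathbb EX_s=\nu I$, then $\sum_sX_s\succeq\nu I/2$ except with probability at most $ke^{-\nu/(8c)}$ [9].

**The upper bound.** Suppose $K_\alpha(M_S)<\infty$, and let $z^*\in Z$ be optimal for $\Gamma$. On $Z$, the process $z^T(\hat\Gamma-\Gamma)$ has the law of $z^T(M_S^+)^{1/2}\xi$. Since $\hat\pi$ is optimal for $\hat\Gamma$,
$$R\le\max_{z\in Z}(z-z^*)^T(\hat\Gamma-\Gamma).$$
The right side has mean $W(M_S)$ and is $\rho(M_S)$-Lipschitz in $\xi$. Now (F1) gives the last assertion of the theorem, and with it the right inequality in (2).

**Notation for the lower bound.** Fix a strategy with budget $\bar C$, and run it with $\Gamma\sim N(0,P^{-1})$ for some $P\succ0$. Let $H$ be its full history, including its randomization, and let $S$ be the set it treats. Put
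$$G=P^{1/2}\Gamma,\qquad u_j=P^{-1/2}v_j,\qquad h(g)=\max_{\pi\in\Pi}\sum_j\pi_j\langle u_j,g\rangle,\qquad \hat z=\sum_j\hat\pi_ju_j .$$
Then $R=h(G)-\langle\hat z,G\rangle$, and $w:=\mathbb Eh(G)$ equals $W(P)$.

The likelihood of $H$ is the product of the Gaussian densities of the readings and a factor free of $\Gamma$. Hence, despite adaptivity,
$$G\mid H\sim N(m,B^2),\qquad B=(I+P^{-1/2}M_SP^{-1/2})^{-1/2},$$
where $m=\mathbb E[G\mid H]$ satisfies $\mathbb Em=0$ and $\mathbb E\,mm^T=\mathbb E[I-B^2]$. Diagonalizing $B$ shows that
$$0\preceq I-B^2\preceq I,\qquad I-B^2\preceq P^{-1/2}M_SP^{-1/2}. \tag{3}$$

**Lemma 1.** *For all $\eta\in(0,1)$ and $\tau>0$ there is $P\succ0$ such that, under the prior $N(0,P^{-1})$,*
$$\tau P^{-1}+\mathbb E[I-B^2]=\eta I. \tag{4}$$

*Proof.* Consider the map
$$P\mapsto\eta^{-1}\big(\tau I+\mathbb E[P^{1/2}(I-B^2)P^{1/2}]\big),$$
with the expectation taken under the prior $N(0,P^{-1})$. By (3), it sends the compact convex set $\{P:\tau I\preceq\eta P\preceq\tau I+M_{\{1,\dots,N\}}\}$ into itself. The expectation is a finite sum over the values of $S$. The probability of each value is continuous in $P$, because the prior is continuous in total variation. So the map is continuous, and Brouwer's theorem gives a fixed point. This is (4). ∎

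We now fix constants. Let
$$t=1/100,\qquad \gamma=\sqrt{\kappa_0L},\qquad \eta=\Big(\frac{t^3}{32\gamma}\Big)^2,$$
where $\kappa_0\ge8$ is a universal constant so large that $6e^{-\gamma^2/4}\le\eta^2$ for all $L\ge1$. Thus $\eta$ is a universal multiple of $1/L$, and $\eta<10^{-5}$. Since $(N/D)^2\le e^{2L}\le e^{\gamma^2/4}$,
$$6(N/D)^2e^{-\gamma^2/2}\le\eta^2. \tag{5}$$

**Lemma 2.** *If $\mathbb EB^2\succeq(1-\eta)I$, then $\mathbb P(R\ge\eta w)\ge0.4$.*

*Proof.* Assume $w>0$. Let $\xi,\zeta$ be standard normal vectors, independent of each other and of $H$. Without changing the law of $(H,G)$, we may write
$$G=m+B\big(\sqrt{1-\eta}\,\xi+\sqrt\eta\,\zeta\big).$$
Let $\pi'=\pi'(\xi)$ attain the maximum in $h(\xi)$, and put $z'=\sum_j\pi'_ju_j$. We show that $\pi'$ is nearly optimal although it is independent of the data. Exchanging nodes between $\hat\pi$ and $\pi'$ then reveals a gain that the DM has missed.

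*Step 1: $\pi'$ is nearly optimal.* Let $e$ be a unit vector and let $\tilde\xi=\xi-2\langle e,\xi\rangle e$, which is also standard normal. Optimality gives $\langle z'(\xi)-z'(\tilde\xi),\xi-\tilde\xi\rangle\ge0$. Taking expectations yields $\mathbb E[\langle e,z'\rangle\langle e,\xi\rangle]\ge0$. Hence $\mathbb E\langle z',A\xi\rangle\ge0$ for every deterministic $A\succeq0$.

The matrix $B$ is independent of $\xi$, and $\mathbb EB\succeq\mathbb EB^2\succeq(1-\eta)I$. Therefore
$$\mathbb E\langle z',B\xi\rangle\ge(1-\eta)w. \tag{6}$$
By independence, $\langle z',m\rangle$ and $\langle z',B\zeta\rangle$ have mean zero. So the regret $R'=h(G)-\langle z',G\rangle\ge0$ of $\pi'$ satisfies
$$\mathbb ER'\le w-(1-\eta)^{3/2}w\le2\eta w. \tag{7}$$

Put $w_H=\mathbb E[h(B\xi)\mid H]$ and $J_1=h(B\xi)-\langle z',B\xi\rangle\ge0$. Since $B^2\preceq I$, we have $w_H\le w$, while (6) gives $\mathbb Ew_H\ge(1-\eta)w$. It follows that
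$$\mathbb P(w_H<w/2)\le2\eta,\qquad \mathbb EJ_1\le\eta w. \tag{8}$$

*Step 2: pairing the two policies.* Write $y_j=\langle u_j,G\rangle$, and let $T$ be the positive part of the $D$-th largest $y_j$. Then $h(G)=DT+\sum_j(y_j-T)_+$, so every $\pi\in\Pi$ has regret
$$T(D-1^T\pi)+\sum_j\big[(1-\pi_j)(y_j-T)_++\pi_j(T-y_j)_+\big].$$
Both $2-\hat\pi_j-\pi'_j$ and $\hat\pi_j+\pi'_j$ are at least $|\hat\pi_j-\pi'_j|$. Hence
$$R+R'\ge T(2D-1^T\hat\pi-1^T\pi')+\sum_j|\hat\pi_j-\pi'_j|\,|y_j-T|. \tag{9}$$

Add an index $0$ with $u_0=0$ and $y_0=0$. For $j\ge1$ let $p_j=(\hat\pi_j-\pi'_j)_+$ and $q_j=(\pi'_j-\hat\pi_j)_+$, and set
$$p_0=(1+\eta)D-1^T\hat\pi,\qquad q_0=(1+\eta)D-1^T\pi'.$$
The vectors $p$ and $q$ have the same total mass $\bar p\ge\eta D$. Couple them by $\mu_{ij}=p_iq_j/\bar p$ for $0\le i,j\le N$. Then $\mu$ depends only on $(H,\xi)$, and
$$\sum_{i,j}\mu_{ij}(u_j-u_i)=z'-\hat z.$$
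From (9), the bound $DT\le h(G)$ and the triangle inequality,
$$R+R'+2\eta h(G)\ge\sum_{j\ge0}(p_j+q_j)|y_j-T|\ge\sum_{i,j}\mu_{ij}|y_j-y_i|. \tag{10}$$

*Step 3: the pairs carry much posterior uncertainty.* Define
$$s_{ij}=\|B(u_j-u_i)\|,\qquad Q=\sum_{i,j}\mu_{ij}s_{ij},\qquad J_2=\sum_{i,j}\mu_{ij}\big(\langle u_j-u_i,B\xi\rangle-\gamma s_{ij}\big)_+ .$$
Then $\langle z'-\hat z,B\xi\rangle\le\gamma Q+J_2$, and so
$$F(\xi):=h(B\xi)-\langle\hat z,B\xi\rangle\le\gamma Q+J_1+J_2. \tag{11}$$

We first bound $J_2$. We have $\mu_{ij}\le c_ic_j/(\eta D)$, where $c_0=2D$ and $c_j=1$ for $j\ge1$. Given $H$, the positive part indexed by $(i,j)$ has mean at most $(\|u_i\|+\|u_j\|)e^{-\gamma^2/2}/\sqrt{2\pi}$. Also $h(\xi)\ge(D/N)\sum_j\langle u_j,\xi\rangle_+$, which gives $\sum_j\|u_j\|\le\sqrt{2\pi}\,(N/D)w$. With (5), these bounds yield
$$\mathbb EJ_2\le\frac{2(N+2D)}{\eta D}\cdot\frac ND\,e^{-\gamma^2/2}\,w\le\eta w. \tag{12}$$

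Next we bound $F$ from below. Condition on a history with $w_H\ge w/2$. The function
$$f(\xi)=F(\xi)+F(-\xi)=h(B\xi)+h(-B\xi)$$
has mean $2w_H$, and is the support function of a symmetric compact set. If $\lambda$ is the radius of that set, then $f$ is $\lambda$-Lipschitz and $f(\xi)\ge\lambda|\langle e,\xi\rangle|$ for some unit vector $e$. The bound on the normal density, and Chebyshev's inequality with (F1), give
$$\mathbb P(f\le2tw_H\mid H)\le\min\Big\{\frac{2tw_H}{\lambda},\frac{\lambda^2}{w_H^2}\Big\}\le(4t^2)^{1/3}<0.08 .$$
Here we used $\min\{x,y\}\le(x^2y)^{1/3}$. When $f>2tw_H$, one of $F(\xi)$ and $F(-\xi)$ exceeds $tw/2$. By symmetry, $\mathbb P(F(\xi)>tw/2\mid H)\ge0.46$.

By (8) and (12), $\mathbb P(J_1+J_2>tw/4)\le8\eta/t$. Thus (8) and (11) give
$$\mathbb P\Big(Q\ge\frac{tw}{4\gamma}\Big)\ge0.46(1-2\eta)-\frac{8\eta}t\ge0.45. \tag{13}$$

*Step 4: uncertainty becomes regret.* Given $(H,\xi)$, the difference $y_j-y_i$ is normal with standard deviation $\sqrt\eta\,s_{ij}$. Whatever its mean, $|y_j-y_i|<2t\sqrt\eta\,s_{ij}$ has probability at most $2t$. By Markov's inequality, the pairs for which this happens carry more than half of the sum $Q$ with probability at most $4t$. Otherwise the right side of (10) is at least $t\sqrt\eta\,Q$.

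By (7), $R'+2\eta h(G)\le4\eta w/t$ except with probability $t$. Combining this with (10) and (13), with probability at least $0.45-5t=0.4$ we have
$$R\ge\frac{t^2\sqrt\eta\,w}{4\gamma}-\frac{4\eta w}t=\frac{4\eta w}t\ge\eta w.\qquad∎$$

The next lemma adds the dependence on the confidence level.

**Lemma 3.** *Suppose $\mathbb P_\Gamma(R>r)\le\alpha\le1/4$ for all $\Gamma$, and $\mathbb EB^2\succeq(1-\eta)I$. Then $K_\alpha(P)\le10r/\eta$.*

*Proof.* Lemma 2 gives $w\le r/\eta$. Put $\rho=\rho(P)$, $\ell=\log(1/\alpha)$ and $f_0(g)=h(g)+h(-g)$. The function $f_0$ is $\rho$-Lipschitz, and $\mathbb Ef_0(\xi)=2w$. Let $e$ be the unit direction of a diameter of $P^{-1/2}Z$. Then $f_0(e)=\rho$ and $f_0(g)\ge\rho|\langle e,g\rangle|$, so $\rho\le\sqrt{2\pi}\,w$. If $\ell\le5$, this already gives $K_\alpha(P)\le9w$.

Suppose $\ell>5$. The numbers $h(e)-\langle\hat z,e\rangle$ and $h(-e)+\langle\hat z,e\rangle$ sum to $\rho$. After possibly changing the sign of $e$, the event
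$$E=\{h(e)-\langle\hat z,e\rangle\ge\rho/2\}$$
has probability at least $1/2$.

Put $s=\sqrt\ell/2$ and $\lambda=s/\sqrt\eta$. Let $\mathbb P'$ be the law of $(H,G)$ when the strategy is run with $G\sim N(\lambda e,I)$. Its density with respect to $\mathbb P$ is $\exp(\lambda\langle e,G\rangle-\lambda^2/2)$. The density for $H$ alone is therefore $\exp(\Lambda)$, where
$$\Lambda=\lambda\langle e,m\rangle-\tfrac12\lambda^2(1-\|Be\|^2).$$
Since $\mathbb E\langle e,m\rangle^2=\mathbb E[1-\|Be\|^2]\le\eta$, we have $\mathbb E|\Lambda|\le s+s^2/2$. Jensen's inequality, applied conditionally on $E$, gives
$$\mathbb P'(E)\ge\tfrac12\exp(-2s-s^2)\ge\tfrac12\exp(-1-\ell/2)>2\alpha .$$

On $E$, comparing $\hat\pi$ with an optimal policy for $e$ shows that $R\ge\lambda\rho/2-f_0(G-\lambda e)$. By (F1), $f_0(G-\lambda e)\le2w+\rho\sqrt{2\ell}$ except with $\mathbb P'$-probability $\alpha$. Both events thus hold together with $\mathbb P'$-probability above $\alpha$, whereas $\mathbb P'(R>r)\le\alpha$. Using $\lambda/2\ge2\sqrt{2\ell}$, we obtain
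$$r\ge\lambda\rho/2-2w-\rho\sqrt{2\ell}\ge\rho\sqrt{2\ell}-2w.$$
So $K_\alpha(P)\le3w+r\le10r/\eta$. ∎

**The lower bound.** Take a strategy with budget $\bar C$ and $\mathbb P_\Gamma(R>r)\le\alpha$ for all $\Gamma$. Fix $\tau>0$ and take $P$ from Lemma 1. By (4), Lemma 3 applies.

Simulate $n=\lceil16\log(2k)/\eta\rceil$ independent runs, each with its own $\Gamma\sim N(0,P^{-1})$ and its own noise. Let $S_s$ and $B_s$ come from run $s$, and put $X_s=\tau P^{-1}+I-B_s^2$. By (3) and (4), $0\preceq X_s\preceq2I$ and $\mathbb EX_s=\eta I$. By (F2), some realization satisfies $n^{-1}\sum_sX_s\succeq\eta I/2$.

For that realization let $S=\bigcup_sS_s$. This is a fixed design of cost at most $n\bar C$. Since $M_{S_s}\preceq M_S$, (3) gives $X_s\preceq P^{-1/2}(M_S+\tau I)P^{-1/2}$ for every $s$. Averaging, we find $M_S+\tau I\succeq\eta P/2$, and hence
$$K_\alpha(M_S+\tau I)\le\sqrt{2/\eta}\,K_\alpha(P)\le15\,r\,\eta^{-3/2}.$$
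There are finitely many designs, so one of them satisfies this along a sequence $\tau\downarrow0$. Thus $K^*_\alpha(n\bar C)\le15r\eta^{-3/2}$. Since $1/\eta$ is a universal multiple of $L$, taking the infimum over $r$ proves (2). ∎

### 3.2 Proposed Algorithm and Examples

Theorem 1 enlarges the budget and gives no efficient way to find the design. Both issues can be addressed when the budget is large relative to $\Delta k$. We relax the design problem and then round, as in [10], using leverage score sampling [11].

Let $\Omega=\{\omega\in[0,1]^N:1^T\omega\le\bar C\}$ and $M(\omega)=\sigma^{-2}\sum_i\omega_ia_ia_i^T$. Let $\Phi(M)$ be the sum of the $D$ largest standard errors $s_j=(v_j^TM^{-1}v_j)^{1/2}$, with the earlier convention for singular $M$. For $v_j\ne0$, the quantity $s_j^{-2}=\min\{g^TM(\omega)g:v_j^Tg=1\}$ is concave in $\omega$. Hence $\Phi(M(\omega))$ is convex.

In words, the algorithm spreads the budget fractionally so as to shrink the largest standard errors of the node values. It then draws nodes to treat, favoring those whose information is hard to replace.

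**Algorithm 1** Fixed design under a contamination budget

```
function GET DESIGN(graph, covariates, D, C̄)
    ω ← a point of Ω minimizing Φ(M(ω)) to within a factor 2
    for i = 1, ..., N do
        λ_i ← σ⁻² ω_i a_iᵀ M(ω)⁺ a_i
        θ_i ← min{1, ω_i/(8Δ) + 8 λ_i log(4k)}
    end for
    repeat
        S ← include each node i independently with probability θ_i
    until |S| ≤ C̄/Δ and M_S ⪰ M(ω)/(16Δ)
    return S
end function
```

**Theorem 2.** *Suppose $\bar C\ge64\Delta k\log(4k)$ and $\alpha\in(0,1/4]$. For a universal constant $\kappa'$,*
$$R^*_\alpha(\bar C)\le K^*_\alpha(\bar C)\le\kappa'\sqrt\Delta\,L^{3/2}R^*_\alpha(\bar C). \tag{14}$$
*Algorithm 1 makes at most two draws in expectation, and returns a design of cost at most $\bar C$ with*
$$K_\alpha(M_S)\le\kappa'\sqrt{\Delta\,(L+\log(1/\alpha))}\;L^{3/2}R^*_\alpha(\bar C). \tag{15}$$

*Proof.* Take a strategy with guarantee $r$ and the prior of Lemma 1. Let $\omega^\tau_i=\mathbb P(i\in\mathcal N(S))$, so that $\omega^\tau\in\Omega$. By (3) and (4), $M(\omega^\tau)+\tau I\succeq\eta P$. Lemma 3 gives $K_\alpha(M(\omega^\tau)+\tau'I)\le10r\eta^{-3/2}$ for all $\tau'\ge\tau$. Let $\tau\downarrow0$ along a subsequence on which $\omega^\tau$ converges, and then let $\tau'\downarrow0$. We obtain $\omega^*\in\Omega$ with
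$$K_\alpha(M(\omega^*))\le10\,r\,\eta^{-3/2}. \tag{16}$$

We next show that, for any $\omega\in\Omega$, a draw is accepted with probability at least $1/2$. Since $\sum_i\lambda_i\le k$, we have $\mathbb E|S|\le\bar C/(4\Delta)$. So the size test fails with probability at most $1/4$.

For the second test, consider $\tilde M=\sigma^{-2}\sum_{i\in S}(\omega_i/\theta_i)a_ia_i^T$, which has mean $M(\omega)$. Normalize this mean to the identity on its range. Each term with $\theta_i<1$ then has norm at most $1/(8\log4k)$. Terms with $\theta_i=1$ are deterministic and can be split into pieces that small. By (F2), $\tilde M\succeq M(\omega)/2$ except with probability $1/4$. Since $\omega_i/\theta_i\le8\Delta$ and $S\subseteq\mathcal N(S)$, we have $M_S\succeq\tilde M/(8\Delta)$, so the second test is then passed.

An accepted design costs at most $\Delta|S|\le\bar C$ and satisfies
$$K_\alpha(M_S)\le4\sqrt\Delta\,K_\alpha(M(\omega)). \tag{17}$$
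Applying this to $\omega^*$, together with Theorem 1, proves (14).

For (15), we compare $K_\alpha$ with $\Phi$. Let $y_j=v_j^TM^{-1/2}\xi$, and let $\mathcal I$ index the $D$ largest $s_j$. Treating those $j\in\mathcal I$ with $y_j>0$ shows that $\Phi\le\sqrt{2\pi}\,W$. Conversely, $s_j\le\Phi/D$ outside $\mathcal I$. With $x=\sqrt{2L}\,\Phi/D$,
$$\max_{\pi\in\Pi}\pi^Ty\le\sum_{j\in\mathcal I}(y_j)_++Dx+\sum_{j\notin\mathcal I}(y_j-x)_+ .$$
Each term of the last sum has mean at most $(\Phi/D)e^{-L}/\sqrt{2\pi}$, so $W\le(1+\sqrt{2L})\Phi$. Also $\rho\le2\Phi$. Hence
$$\Phi/\sqrt{2\pi}\le K_\alpha\le\big(1+\sqrt{2L}+2\sqrt{2\log(1/\alpha)}\big)\Phi .$$
The algorithm's $\omega$ has $\Phi(M(\omega))\le2\Phi(M(\omega^*))$. Now (16) and (17) give (15). ∎

We close with two families of networks showing that both losses in Theorem 1 must grow. The first uses the standard integrality gap instance for set cover [12]. The second uses a screening step in the spirit of median elimination [13].

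**Proposition 3.** *Let $\alpha\in(0,1/4]$, $D=1$ and $\sigma=1$.*

*(a) For each $k=2^n-1$ there is an instance with $R^*_\alpha(\bar C)<\infty$ in which no fixed design of cost below $n\bar C/(\log_2(1/\alpha)+3)$ has a finite guarantee at level $\alpha$, under any deployment rule.*

*(b) For each integer $b\ge1$ and each multiple $k\ge8$ of $4b$, there is an instance with $N=(4b+1)k$ and*
$$R^*_\alpha(\bar C)\le1+2\sqrt{2\log(10b/\alpha)}$$
*in which no fixed design of cost at most $b\bar C$ has a guarantee below $\frac14\sqrt{\log(k/2)}$, under any deployment rule.*

*Proof.* (a) Create nodes $(y,+)$ and $(y,-)$ for each nonzero $y\in\mathbb F_2^n$, and a hub for each $c\in\mathbb F_2^n$. Join hub $c$ to $(y,\pm)$ when $c\cdot y=1$. Let $n_0$ be the number of nodes so far, and place each of them in its own clique of size $n_0$ by adding new nodes. Choose covariates so that $a_{(y,\pm)}=\pm e_y$, where the $e_y$ are the coordinate vectors of $\mathbb R^k$, and all other $a_i$ vanish. Then $v_j=\pm e_y$ on the clique of $(y,\pm)$, and $v_j=0$ elsewhere.

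Put $s=\lceil\log_2(2/\alpha)\rceil$ and $\bar C=(s+1)n_0$. Treating $s$ independent uniform hubs respects this budget. With probability at least $1-\alpha/2$, it exposes a coordinate maximizing $|\Gamma_y|$. Deploying to the exposed node $(y,\pm)$ with the largest reading then has regret at most $2\max_i|\epsilon_i|$. Hence $R^*_\alpha(\bar C)<\infty$.

A design below the stated cost has cost less than $nn_0$, so it treats nodes in at most $n-1$ cliques. Suppose $i$ of these are hub cliques. At least $2^{n-i}-1\ge n-i$ nonzero $y$ are orthogonal to those hubs, and each remaining clique reveals one coordinate. So some coordinate $y$ is unobserved. The parameters $\pm\lambda e_y$ then give the same data distribution, and the regrets of any policy under them sum to $2\lambda$. For one sign, $R\ge\lambda$ with probability at least $1/2$, and $\lambda$ is arbitrary.

(b) For each $y\le k$, create an isolated node with $a_i=e_y$. Also create a separate clique of size $4b$, in which two nodes have $a_i=\pm\lambda e_y$ and the others have $a_i=0$. Then $v_j=e_y$ at the isolated nodes, and $v_j=0$ elsewhere. Let $\bar C=2k$.

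Treat all isolated nodes, shortlist the $k/(4b)$ largest readings, and treat the corresponding cliques. Put $x=\sqrt{2\log(10b/\alpha)}$ and $g=\max_y\Gamma_y$. By Markov's inequality, both of the following hold except with probability $(1+4b)e^{-x^2/2}\le\alpha/2$:

- a best coordinate has reading at least $g-x$;
- fewer than $k/(4b)$ coordinates with $\Gamma_y<g-2x$ have reading at least $g-x$.

The shortlist then contains some $y$ with $\Gamma_y\ge g-2x$. For $\lambda$ large, the clique readings estimate all shortlisted coordinates within $1/2$, except with probability $\alpha/2$. Deploy to the one with the largest estimate, or to nobody if that estimate is negative. The regret is then at most $2x+1$.

A fixed design of cost at most $2bk$ leaves at least $k/2$ cliques unexposed. Let $J$ be uniform on $k/2$ of their coordinates, and let $\Gamma=ge_J$ with $g=\frac12\sqrt{\log(k/2)}$. Regret below $g/2$ requires weight above $1/2$ on the isolated node $J$, which identifies $J$. The data carry at most $g^2/2$ nats about $J$. By Fano's inequality, identification has probability at most $(g^2/2+\log2)/\log(k/2)\le5/8<1-\alpha$. ∎

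For fixed $\alpha$, part (a) shows that the budget factor in Theorem 1 must be at least of order $\log k$ on some networks, whatever regret factor is allowed. Part (b), with $b$ of order $\log^2k$, shows that the regret factor must be at least of order $\sqrt{L/\log L}$ even with the enlarged budget. The best exponent of $L$ in the regret factor therefore lies between $1/2$ and $3/2$.
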